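\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{Data-driven polynomial deadbeat observers for generic polynomial systems with unknown inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time polynomial systems of degree at most $d$ with $n$ states, $m$ unknown inputs, $m_0$ measured inputs, and $p$ outputs that depend on all of these. We ask when the state and the unknown input at time $N$ are, on every trajectory, a fixed polynomial function of the measurements at times $0,\ldots,k$. For $d\geqslant5$ and generic coefficients we give the complete answer. With $\kappa=p-2m-m_0$, such a deadbeat observer exists if and only if $\kappa(k+1)>2n$, $\kappa(N+1)>n$ and, when $m\geqslant1$, $\kappa(k-N+1)>n$. The same criterion holds for $d=3,4$ if $\kappa\geqslant2$, and it is sufficient for $d=2$ if $\kappa\geqslant3$. If there is at least one input, the observer can be computed exactly by linear algebra from almost any single noise-free trajectory of explicit, though very large, length in which all variables are recorded.
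\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{or} linear systems, a finite record of past data can yield an observer that is exact on all future trajectories, even when some inputs are never measured again \cite{turan,disaro}. Bharti and Pal \cite{BP} recently established this for the deadbeat observers (DBOs) of Valcher and Willems \cite{VW}. Their tool is \emph{local reconstructibility}: the relevant variables at a time $N$ inside a window $[0,k]$ are determined by the measurements in that window. For a reconstructible linear system of order $n$, they show that some $N\leqslant n$ and $k=N+n$ suffice, and they read the observer off a Hankel matrix.

The argument uses linearity in an essential way, since a linear variable that is determined by the measurements is automatically a linear function of them. The corresponding statement for polynomial systems is false, as the sensor $y=(x^2,x^3)$ shows. If a polynomial reconstruction map does exist, however, it is linear in finitely many monomials, and exact design from data becomes possible again. The question is therefore whether polynomial DBOs are exceptional or typical, and how many sensors and samples they need.

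Generic reconstruction has a long history for smooth systems. Takens \cite{takens81} and Aeyels \cite{aeyels} showed that $2n+1$ samples suffice in the absence of inputs. For non-invertible maps, Takens \cite{takens02} observed that a window determines its last state although it need not determine its first. Known inputs are treated in \cite{GK,AV,stark}. For unmeasured inputs, the closest work we know is that of Muldoon, Broomhead, Huke and Hegger \cite{muldoon}, who use multivariate signals to obtain an embedding theorem under dynamical noise. In continuous time, Busvelle and Gauthier \cite{BG} show that three outputs generically identify one unknown function, and Martinelli \cite{martinelli} gives a structural theory of unknown-input reconstruction. Polynomial dependence of the state on the observations is the idea behind Sontag's algebraic observability \cite{sontag}. Recent data-driven designs such as \cite{strasser} work instead with a general nonlinear inverse of the observability map.

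The Whitney-type count behind our thresholds is in the tradition of these works. To our knowledge, none of them shows that polynomial observers exist generically. Two obstacles have to be overcome. First, the usual genericity proofs perturb the system independently at all points of a window, which takes bump functions or polynomials whose degree grows with the window \cite{SYC}. A family of fixed degree does not permit this. Second, the map from trajectories to measurements need not be injective or immersive for any window length, so the observer cannot be obtained by inverting an embedding. Our contributions are the following.
\begin{itemize}
\item We bound the duration of ambiguities in a generic system whose degree is fixed independently of $n$. This needs $p\geqslant2m+m_0+1$ outputs for $d\geqslant5$, one more for $d=3,4$, and two more for $d=2$ (Section~\ref{sec:local}).
\item Under the same restriction, we prove that a generic system has a globally valid polynomial DBO, and we bound its degree. For $d\geqslant3$ the windows we obtain are the only possible ones (Section~\ref{sec:exist}).
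\item For generic systems with at least one input, we recover all polynomial DBOs of a given window and degree from almost any sufficiently long noise-free trajectory (Section~\ref{sec:data}).
\end{itemize}

\textit{Notation:} The shift is $(\sigma\bs w)(t)=\bs w(t+1)$, $t\in\N$. We write $\cP_j(X)$ for the complex polynomials of degree at most $j$ on a vector space $X$. A \emph{functional} is a linear form on the space of all polynomials. We use the \emph{evaluations} $\delta_x:g\mapsto g(x)$, the \emph{secants} $\delta_x-\delta_{x'}$ with $x\neq x'$, and the \emph{tangents} $\partial_{x,\xi}:g\mapsto Dg(x)\xi$ with $\xi\neq0$. For a polynomial map $f$, we put $(f_*\eta)(g)=\eta(g\circ f)$. The $i$-th unit vector is $e_i$.

\section{Preliminaries}
Fix $n,p\geqslant1$, $m,m_0\geqslant0$ and $d\geqslant2$. We study the systems
\begin{equation}\label{eq:sys}
\sigma\bs x=f(\bs x,\bs u,\bs v),\qquad \bs y=h(\bs x,\bs u,\bs v),
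\end{equation}
where $\bs x,\bs u,\bs v,\bs y$ take values in $\R^n,\R^m,\R^{m_0},\R^p$, and $f,h$ are polynomial maps of degree at most $d$. The \emph{measured} variable is $\bs w_1=(\bs v,\bs y)$ and the \emph{relevant} variable is $\bs w_2=(\bs x,\bs u)$. No bounds are imposed on states or inputs. This is the polynomial counterpart of the driving-variable representation used in \cite[Section III]{BP}.

A property holds for a \emph{generic} system if it holds outside a proper algebraic subset of the space of coefficients of $(f,h)$. Such a property holds on an open dense set of full measure.

\begin{definition}
Let $0\leqslant N\leqslant k$. We call $\bs w_2$ \emph{$k$-locally $N$-reconstructible} if there is a function $F$ such that every trajectory of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:dbo}
\bs w_2(N)=F(\bs w_1(0),\ldots,\bs w_1(k)).
\end{equation}
A real polynomial map $F$ with this property is a \emph{polynomial $(N,k)$-DBO}.
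\end{definition}

By time invariance, $\sigma^N\widehat{\bs w}_2=F(\bs w_1,\ldots,\sigma^k\bs w_1)$ then gives $\widehat{\bs w}_2(t)=\bs w_2(t)$ for all $t\geqslant N$. As in \cite{BP}, the observer need not be causal; its estimate is available with delay $k-N$. Put
\[
\kappa=p-2m-m_0,\qquad q=(k+1)(p+m_0),
\]
and consider the window conditions
\begin{equation}\label{eq:W}
\begin{gathered}
\kappa(k+1)>2n,\qquad \kappa(N+1)>n,\\
\kappa(k-N+1)>n\quad\text{(required only if $m\geqslant1$)}.
\end{gathered}
\end{equation}
Our sufficiency proof also uses the inequality
\begin{equation}\label{eq:H}
\kappa\geqslant\frac2d+\frac2{d-1}.
\end{equation}
It means $\kappa\geqslant1$ for $d\geqslant5$, $\kappa\geqslant2$ for $d=3,4$, and $\kappa\geqslant3$ for $d=2$.

\begin{theorem}\label{thm:main}
Let $0\leqslant N\leqslant k$.
\begin{itemize}
\item[(a)] If \eqref{eq:W} and \eqref{eq:H} hold, then a generic system \eqref{eq:sys} has a polynomial $(N,k)$-DBO of degree at most $d^{5q^4}$.
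\item[(b)] If $d\geqslant3$ and \eqref{eq:W} fails, then a generic system has no polynomial $(N,k)$-DBO. Moreover, on a nonempty open set of systems, $\bs w_2$ is not $k$-locally $N$-reconstructible.
\end{itemize}
In particular, for $d\geqslant5$, a generic system has a polynomial $(N,k)$-DBO if and only if \eqref{eq:W} holds.
\end{theorem}

\begin{remark}
For $d\geqslant5$, almost every system therefore has a polynomial DBO if $p\geqslant2m+m_0+1$, and almost none has one otherwise. When $p=2m+m_0+1$ and $m\geqslant1$, the conditions read $N\geqslant n$ and $k\geqslant N+n$. The window $2n$, which appears conservative for linear systems \cite[Section III]{BP}, is then exactly the shortest one.
\end{remark}

A polynomial identity \eqref{eq:dbo} extends to complex trajectories, so we mostly work over $\C$. Let $\cS$ be the space of complex coefficients. A proper algebraic subset of $\cS$ meets the real coefficient space in a proper algebraic subset. We use Chevalley's theorem, the fibre dimension theorem, Noether normalisation, projective elimination, and the following known facts.

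\begin{proposition}\label{prop:facts}
\begin{itemize}
\item[(a)] A polynomial map $\C^r\to\C^q$ that is proper in the Euclidean topology is finite. In particular, its image is an irreducible variety of dimension $r$ (see, e.g., \cite{jelonek}).
\item[(b)] The closure of the image of $\C^r$ under a polynomial map of degree at most $e$ has degree at most $e^r$. An irreducible variety of degree at most $D$ is the zero set of polynomials of degree at most $D$ \cite{heintz}.
\item[(c)] If polynomials $Q_j$ of degree at most $D$, with $D\geqslant3$, have no common zero in $\C^q$, then $1=\sum_jG_jQ_j$ with $\deg G_j\leqslant D^q$ \cite{kollar}.
\end{itemize}
\end{proposition}

The next lemma limits the ways in which interpolation of low degree can fail.

\begin{lemma}\label{lem:interp}
Let $\cU$ be spanned by the evaluations at finitely many points of $X=\C^n$ and by some tangents at these points. Let $s=\dim\cU$.
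\begin{itemize}
\item[(a)] For $j\geqslant1$, the set of $x$ such that $\delta_x$ agrees on $\cP_j(X)$ with an element of $\cU$ is empty or has dimension at most $(s-1)/j$.
\item[(b)] Let $x$ differ from the given points. The space $\Xi$ of vectors $\xi$ such that $\partial_{x,\xi}$ agrees on $\cP_d(X)$ with an element of $\cU+\C\delta_x$ has dimension at most $s/d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The set is algebraic. On a component of dimension $c$, some $c$ coordinates are algebraically independent. Their powers of exponent $1,\ldots,j$ and the constant $1$ are linearly independent there. Hence $1+cj\leqslant s$.

(b) Take $x=0$. The polynomials annihilated by $\cU$ form an ideal $I$ of codimension $s$. If $g\in I\cap\cP_d(X)$ and $g(0)=0$, then $Dg(0)$ vanishes on $\Xi$. Choose linear forms $\lambda_1,\ldots,\lambda_c$ that restrict to a basis of $\Xi^*$. Choose also a linear form $\lambda$ that is nonzero at the given points, so that it is invertible modulo $I$.

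We claim that the $cd$ polynomials $\lambda^j\lambda_i$, $0\leqslant j<d$, are independent modulo $I$. Otherwise, divide a nontrivial relation by the lowest power of $\lambda$ occurring in it. This gives $g\in I\cap\cP_d(X)$ with $g(0)=0$ whose linear part is a nontrivial combination of the $\lambda_i$, a contradiction. Thus $cd\leqslant s$.
\end{proof}

\section{Local reconstructibility of generic systems}\label{sec:local}
Throughout this section we assume \eqref{eq:H}. Let $X=\C^n$ and $Z=X\times\C^m\times\C^{m_0}$, with projection $\pi:Z\to X$. A \emph{path} of length $L$ consists of \emph{points} $z_t=(x_t,u_t,v_t)$, $0\leqslant t<L$, and \emph{states} $x_0,\ldots,x_L$ with $x_{t+1}=f(z_t)$.

Measurements can fail to separate two paths, or fail to detect an infinitesimal variation of one path. The following notion allows several such ambiguities to be placed end to end.

\begin{definition}\label{def:chain}
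A \emph{chain} of length $L$ consists of two paths $(z_t)$, $(z'_t)$ of length $L$ with $v_t=v'_t$, functionals $\eta_0,\ldots,\eta_{L-1}$ on $Z$ called \emph{steps}, and functionals $\theta_0,\ldots,\theta_L$ on $X$ called \emph{marks}, subject to the following.
\begin{itemize}
\item[(a)] If $z_t\neq z'_t$, then $\eta_t=\delta_{z_t}-\delta_{z'_t}$. Otherwise $\eta_t$ is a tangent at $z_t$ with zero $v$-component.
\item[(b)] If $x_t\neq x'_t$, then $\theta_t=\delta_{x_t}-\delta_{x'_t}$. Otherwise $\theta_t$ is a tangent at $x_t$.
\item[(c)] We have $\pi_*\eta_t\in\{\theta_t,0\}$ and $f_*\eta_t\in\{\theta_{t+1},0\}$, and $\eta_t$ annihilates every component of $h$.
\end{itemize}
A step \emph{opens} if $\pi_*\eta_t=0$ and \emph{closes} if $f_*\eta_t=0$.
\end{definition}

The restriction of a chain to a time interval is a chain. We call $\theta_0$ \emph{idle} if the first step opens, and $\theta_L$ idle if the last step closes. An idle mark can be replaced by any tangent at the same state. Let $\varepsilon\in\{0,1,2\}$ be the number of idle marks.

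Let $\cV$ be spanned by the marks and the evaluations at the states of both paths. Let $\cE$ be spanned by the steps and the evaluations at their points. The \emph{index} of the chain is
\[
\iota=\dim\cV-\dim\cE.
\]

\begin{lemma}\label{lem:index}
Suppose the steps of a chain are linearly independent. Then $\iota\leqslant2$. If some state occurs at two different times, then $\iota\leqslant1$. If the marks are linearly dependent, then $\iota\leqslant0$.
\end{lemma}
\begin{proof}
Form a graph $\Gamma$ whose vertices are the states modulo the equivalence generated by $x_t\sim x'_t$. Its edges are the points modulo the equivalence generated by $z_t\sim z'_t$, and the class of $z$ runs from that of $\pi(z)$ to that of $f(z)$. The vertices give a basis of $\cV$ modulo the marks, and the edges give a basis of $\cE$ modulo the steps. Hence
\[
\iota=\big(\dim\operatorname{span}\{\theta_0,\ldots,\theta_L\}-L\big)+\chi(\Gamma),
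\]
where $\chi$ is the number of vertices minus the number of edges. A single directed walk covers $\Gamma$, so $\chi(\Gamma)\leqslant1$. If a state occurs at two times, then $\Gamma$ contains a closed directed walk, and $\chi(\Gamma)\leqslant0$. Dependent marks force such a repetition, because marks with disjoint supports are independent.
\end{proof}

Our main technical result says that, for a generic system, interpolation of degree $d$ never fails along a chain. The idea is to examine the first time at which it could fail. Up to that time the equations on $(f,h)$ are independent, and Lemma~\ref{lem:interp} shows that a failure leaves too few free parameters.

\begin{proposition}\label{prop:chains}
For a generic system in $\cS$, every chain of length $L\geqslant1$ has the following properties.
\begin{itemize}
\item[(i)] The evaluations at its distinct points and its tangent steps are together linearly independent on $\cP_d(Z)$. The steps $\eta_0,\ldots,\eta_{L-1}$ are also independent on $\cP_d(Z)$.
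\item[(ii)] Its marks are linearly independent, and no nonzero element of $\cV$ annihilates $\cP_d(X)$.
\item[(iii)] $\kappa L\leqslant n(\iota-\varepsilon)$.
\item[(iv)] If $\iota-\varepsilon\leqslant1$, then the evaluations at its distinct states are independent on $\cP_{d-1}(X)$.
\end{itemize}
\end{proposition}
\begin{proof}
We use induction on $L$, discarding finitely many proper algebraic subsets of $\cS$ at each stage. By (iii) and Lemma~\ref{lem:index}, no chain of length $\lfloor2n/\kappa\rfloor+1$ survives, so there are finitely many stages. A chain of length zero has $\iota=2$ and satisfies (ii). Assume the proposition for all positive lengths below $L$.

\emph{Step 1: proof of (i).} Take a chain of length $L$. Let $\cV'$, $\cE'$, $\iota'$ belong to its restriction to the times $0,\ldots,L-1$, which we call the prefix. By induction, $\iota'\in\{1,2\}$.

Two steps cannot open at the same state. Indeed, the chain between those two times would have $\iota\leqslant1$ and $\varepsilon\geqslant1$, contradicting (iii).

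For a state $x$ of the prefix, let $o_x\in\{0,1\}$ be the number of steps that open at $x$. Let $c_x$ be the number of distinct points over $x$ plus the number of opening tangent steps over $x$. Both counts refer to the whole chain, and $c_x\geqslant1+o_x$. Let $V$ be the number of distinct states of the prefix. Let $E$, $S$ and $O$ be the numbers of distinct points, tangent steps and opening secant steps of the whole chain.

A time $t<L$ has a tangent mark exactly when $\eta_t$ is a tangent or an opening secant. Thus $\dim\cV'=V+S+O$. Also $E+S\leqslant\dim\cE'+2$. Therefore
\begin{equation}\label{eq:excess}
\sum_x(c_x-1-o_x)=E-V-O\leqslant2-\iota'\leqslant1.
\end{equation}
So $c_x\leqslant2$ for all $x$, except possibly for one state with $c_x=3$.

The evaluations at the states with $c_x\geqslant2$ are independent on $\cP_{d-1}(X)$. If $\iota'=1$, this is (iv) for the prefix. If $\iota'=2$, then by \eqref{eq:excess} these are exactly the states at which a step opens. If there are at least two, apply (iv) to the part of the prefix that starts at the first opening step.

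Now let $\varphi$ be a linear combination of the evaluations at the distinct points and the tangent steps, and suppose that it annihilates $\cP_d(Z)$. Then $\pi_*\varphi\in\cV'$ annihilates $\cP_d(X)$, so $\pi_*\varphi=0$ by (ii) for the prefix. As the marks of the prefix are independent, every non-opening tangent step has coefficient zero. Hence $\varphi=\sum_x\varphi_x$, where $\varphi_x$ is a combination of $c_x$ functionals on the fibre $\pi^{-1}(x)$, and $\varphi_x(1)=0$.

If $c_x=1$, the coefficient of $\varphi_x$ vanishes. If $c_x\geqslant2$, choose $g\in\cP_{d-1}(X)$ equal to $1$ at $x$ and to $0$ at the other such states. Applying $\varphi$ to $g\lambda$, with $\lambda$ affine in $(u,v)$, gives $\varphi_x(\lambda)=0$. Two evaluations, or an evaluation and a tangent at the same point, are independent on affine functions. So the coefficients of $\varphi_x$ vanish when $c_x=2$. What remains of $\varphi$ involves three evaluations, or two evaluations and a tangent at one of the two points. These are independent on quadratic functions, so all coefficients vanish.

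Finally, apply $\pi_*$ to a linear relation among the steps. This shows that only opening steps occur in it. They lie over distinct states, so the relation is trivial. We have just seen that restriction to $\cP_d(Z)$ is injective on $\cE$, and (i) follows.

\emph{Step 2: a dimension count.} The \emph{type} of a chain records the equalities among its states, the equalities among its points, and which steps open or close. There are finitely many types of length $L$. A chain of a given type is specified by
\begin{itemize}
\item its \emph{state data}: the distinct states and the vectors of the tangent marks;
\item the $u$-components of its distinct points and tangent steps, and $v_0,\ldots,v_{L-1}$.
\end{itemize}
The second item has at most $(2m+m_0)L$ parameters. If the tangent marks are independent, the first has $n\dim\cV$.

Once these data are fixed, the path equations and Definition~\ref{def:chain}(c) are affine equations for $(f,h)$. They prescribe the value of every element of $\cE$ on each component of $f$, and they make the steps annihilate each component of $h$. Under (i), their rank is $n\dim\cE+pL$.

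Consider a constructible family of chains of one type that satisfy (i), with $\dim\cV$ fixed. Suppose the state data entering the equations depend on at most $n\dim\cV-c$ parameters. Then the systems admitting such a chain form a constructible set of dimension at most
\begin{equation}\label{eq:count}
\dim\cS+n\iota-\kappa L-c.
\end{equation}
Whenever $n\iota-\kappa L-c<0$, we discard the closure of this set.

\emph{Step 3: independence of the marks.} If the marks are dependent, then $\iota\leqslant0$ by Lemma~\ref{lem:index}, and $\theta_L$ is a combination of the independent marks $\theta_0,\ldots,\theta_{L-1}$. If $\theta_L$ is a secant, use \eqref{eq:count} with $c=0$.

If $\theta_L$ is a tangent, it is a combination of earlier tangent marks and is specified by at most $L$ coefficients. Multiplying all tangent steps and marks by one nonzero constant gives another chain of the same system. We may therefore assume that some coordinate of the first tangent mark equals $1$. Thus \eqref{eq:count} applies with $c=1-L$, and $n\iota-\kappa L+L-1<0$.

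\emph{Step 4: the rest of (ii).} Suppose that $0\neq\varphi\in\cV$ annihilates $\cP_d(X)$. We show that two of the vectors in the state data are, given the others, specified by fewer than $\kappa L$ parameters. Then $c>2n-\kappa L$ and $\iota\leqslant2$, so \eqref{eq:count} excludes this case.

Suppose first that $\varphi$ is a combination of evaluations. Since $\varphi(1)=0$, it involves two distinct states $x$ and $\tilde x$. Choose an affine function $\lambda$ with $\lambda(x)=0\neq\lambda(\tilde x)$. The identity $\varphi(\lambda g)=0$ for $g\in\cP_{d-1}(X)$ expresses $\delta_{\tilde x}$ through the at most $2L$ states other than $x,\tilde x$. The functional $\varphi$ itself expresses $\delta_x$ on $\cP_d(X)$ through the at most $2L+1$ states other than $x$. By Lemma~\ref{lem:interp}(a) and \eqref{eq:H}, choosing $\tilde x$ and then $x$ takes at most
\[
\frac{2L-1}{d-1}+\frac{2L}{d}<\kappa L
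\]
parameters.

Otherwise, $\varphi=\alpha\delta_x+\partial_{x,\xi}+\varphi'$ for some state $x$ and $\xi\neq0$. Here $\varphi'$ lies in the span $\cU$ of the evaluations and tangent marks at the other states. Let $j\geqslant1$ be the number of tangent marks at $x$, and put $L'=L+1-j$. Then $\dim\cU\leqslant2L'$. Choose an affine $\lambda$ with $\lambda(x)=0$ and $D\lambda\,\xi=1$. For $g\in\cP_{d-1}(X)$ we get $g(x)=-\varphi'(\lambda g)$, and the functional on the right belongs to $\cU$. So Lemma~\ref{lem:interp}(a) applies to $x$. Moreover, $\xi$ lies in the space $\Xi$ of Lemma~\ref{lem:interp}(b). One of the $j$ mark vectors at $x$ therefore lies in the sum of $\Xi$ and the span of the other $j-1=L-L'$. Choosing $x$ and this vector takes at most
\[
\frac{2L'-1}{d-1}+\frac{2L'}{d}+(L-L')<\kappa L
\]
parameters. This completes (ii).

\emph{Step 5: proof of (iii) and (iv).} Idle marks do not enter the equations for $(f,h)$. So \eqref{eq:count} applies with $c=n\varepsilon$, which gives (iii). If the conclusion of (iv) fails, Lemma~\ref{lem:interp}(a) confines one state, given the others, to a set of dimension at most $2L/(d-1)<\kappa L$. Then $c>n\varepsilon+n-\kappa L$, and \eqref{eq:count} excludes this case when $\iota-\varepsilon\leqslant1$.
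\end{proof}

By (iii) and Lemma~\ref{lem:index}, every chain of a generic system satisfies
\begin{equation}\label{eq:length}
\kappa L\leqslant(2-\varepsilon)n.
\end{equation}
In particular, no chain has both a first step that opens and a last step that closes.

The paths of length $k+1$ form an affine space $T=\C^r$, with $r=n+(k+1)(m+m_0)$, whose coordinates are the initial state and the inputs. Let
\[
\Phi:T\to\C^q,\qquad (z_t)_{t=0}^k\mapsto(v_t,h(z_t))_{t=0}^k
\]
be the \emph{window map}. We now show that each of its fibres is unambiguous on an interval containing $N$. The interval depends on the fibre.

\begin{lemma}\label{lem:core}
Assume \eqref{eq:W}, and let all chains of the system satisfy \eqref{eq:length}. For every $w^*\in\Phi(T)$ there are integers $0\leqslant a\leqslant N<b\leqslant k+1$ such that
\begin{itemize}
\item[(a)] all paths in $\Phi^{-1}(w^*)$ have the same points $z_a,\ldots,z_{b-1}$;
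\item[(b)] at these points, the derivative of $(y_a,\ldots,y_{b-1})$ with respect to $(x_a,u_a,\ldots,u_{b-1})$ is injective.
\end{itemize}
\end{lemma}
\begin{proof}
Consider chains whose paths are restrictions of paths in $\Phi^{-1}(w^*)$. Call such a chain \emph{left} if it starts at time $0$ and its last step closes. Call it \emph{right} if it ends at time $k+1$ and its first step opens. Let $a$ be the largest length of a left chain and $k+1-b$ the largest length of a right chain, each taken as zero if there is none. By \eqref{eq:length} and \eqref{eq:W}, we have $a\leqslant N<b$. (If $m=0$, no step opens and $b=k+1$.) Also, no chain has length $k+1$.

(a) Suppose that two paths in the fibre have different points at a time in $[a,b)$. Let $[\alpha,\beta)$ be the maximal interval around that time on which their points differ. Their restrictions form a chain, with arbitrary tangent marks wherever the states coincide. Its first step opens if $\alpha>0$, and its last step closes if $\beta\leqslant k$. These two conditions cannot both hold, and they cannot both fail. So the chain is left with $\beta>a$, or right with $\alpha<b$. Either contradicts the choice of $a$ and $b$.

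(b) A nonzero vector in the kernel induces variations $\dot z_t$, $a\leqslant t<b$, of the common points. Let $[\alpha,\beta)\subseteq[a,b)$ be a maximal interval on which $\dot z_t\neq0$. These variations are the steps of a chain, whose marks are the state variations where those are nonzero and are arbitrary elsewhere. Its first step opens if $\alpha>a$, and its last step closes if $\beta<b$.

If $\alpha=a>0$, attach a longest left chain. If $\beta=b\leqslant k$, attach a longest right chain. This is possible because the paths meet by (a), and the mark of the attached chain at the junction is idle. The result has $\varepsilon=2$, or is a longer left chain, or is a longer right chain, or has length $k+1$. Each case is impossible.
\end{proof}

\section{Existence of polynomial deadbeat observers}\label{sec:exist}
Lemma~\ref{lem:core}(a) already gives local reconstructibility. To obtain a polynomial observer, we must also control paths that escape to infinity.

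\begin{lemma}\label{lem:proper}
If $\kappa(k+1)>2n$, then $\Phi$ is proper for a generic system.
\end{lemma}
\begin{proof}
Let $\bar f,\bar h$ be the homogeneous parts of degree $d$ of $f(x,u,0)$ and $h(x,u,0)$. Consider three conditions.
\begin{enumerate}
\item $\bar f$ and $\bar h$ have no common zero other than $0$.
\item $\bar h(0,u)=0$ only for $u=0$.
\item There are no nonzero vectors $(x_t,u_t)$, $0\leqslant t\leqslant k$, with $\bar h(x_t,u_t)=0$ for all $t$ and with $x_{t+1}$ and $\bar f(x_t,u_t)$ linearly dependent for all $t<k$.
\end{enumerate}
They are Zariski open by projective elimination. To see that they can hold together, put $c=\min(p-m,n)$, so that $(k+1)c\geqslant n$. Take
\[
\bar h=(u_1^d,\ldots,u_m^d,x_1^d,\ldots,x_c^d,0,\ldots,0),\qquad \bar f_i=x_{i+c}^d,
\]
where the subscripts denote coordinates and $i+c$ is read modulo $n$. Conditions 1) and 2) are clear. In 3), all inputs vanish, so each state is a nonzero multiple of the image of the preceding one. The output equations then force all $n$ coordinates of the initial state to vanish, a contradiction.

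Assume 1)--3), and suppose that $\Phi$ is bounded on an unbounded sequence of paths. Pass to a subsequence along which each $(x_t,u_t)$ either stays bounded or tends to infinity with a limiting direction. Such a direction is a zero of $\bar h$, since $v_t$ and $y_t$ are bounded. By 1), divergence at a time $t<k$ implies divergence at $t+1$. By 2), divergence at a time $t>0$ implies that $x_t$ diverges, and hence divergence at $t-1$. So there is divergence at all times, and the limiting directions violate 3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a real system for which \eqref{eq:length} holds and $\Phi$ is proper. By Proposition~\ref{prop:facts}(a), $\Phi$ is finite and $Y=\Phi(T)$ is a variety of dimension $r\leqslant q$. The coordinates of $z_t$ and $y_t$, $t\leqslant k$, have degree at most $d^{k+1}$ on $T$. Put $D=d^{(k+1)r}$, and note that $D\geqslant r+1$. We first construct a rational observer near each point of $Y$ and then combine these observers.

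Fix $w^*\in Y$, take $a,b$ from Lemma~\ref{lem:core}, and put $\zeta=(x_a,u_a,\ldots,u_{b-1})$. This vector has at most $r$ entries. The map $(\Phi,\zeta)$ is proper, so its image $Y'$ is a variety. Let $J\subset\C[w,\zeta]$ be generated by the polynomials of degree at most $D$ that vanish on $Y'$. By Proposition~\ref{prop:facts}(b), its zero set is $Y'$. It has two further properties.

First, substituting $w=w^*$ in $J$ gives a maximal ideal of $\C[\zeta]$. Indeed, the resulting ideal has a single zero by Lemma~\ref{lem:core}(a). It contains the output equations at the times $a,\ldots,b-1$, whose differentials span the cotangent space at that zero by Lemma~\ref{lem:core}(b). The claim follows from Nakayama's lemma.

Second, for each $i$, the ideal $J$ contains a polynomial $g_i(w,\zeta_i)$ of degree at most $D$ that is monic in $\zeta_i$. To see this, choose a linear map $\lambda:\C^q\to\C^r$ that is finite on $Y$. The image of $(\lambda\circ\Phi,\zeta_i)$ is an irreducible hypersurface of degree at most $D$. Its equation is the minimal polynomial of $\zeta_i$ over $\C[\lambda\circ\Phi]$, which is monic because $\zeta_i$ is integral over this polynomial ring.

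The quotient $\mathcal M$ of $\C[w,\zeta]$ by the $g_i$ is a free $\C[w]$-module of rank $\rho\leqslant D^r$. It has a basis of monomials in $\zeta$ of degree less than $rD$. The image of $J$ in $\mathcal M$ is spanned by products of a basis monomial and a generator of $J$. These products have degree at most $(r+1)D$. Give the entries of $w$ weight $1$ and those of $\zeta$ weight $D$. Division by the $g_i$ does not increase weight, so the coordinates of these products in $\mathcal M$ have degree at most $(r+1)D^2\leqslant D^3$. The same bound holds for the entries of $(x_N,u_N)$, which are polynomials of degree at most $D$ in $(w,\zeta)$ because $a\leqslant N<b$.

By the first property, the products and the element $1$ span $\mathcal M$ at $w=w^*$. Choose $\rho$ of them whose coordinate determinant $Q(w)$ satisfies $Q(w^*)\neq0$. Apply Cramer's rule to each entry of $(x_N,u_N)$. Since $J$ vanishes on $Y'$, we obtain
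\begin{equation}\label{eq:local}
Q(\Phi)\,(x_N,u_N)=P(\Phi)\quad\text{on all of }T,
\end{equation}
where $P$ and $Q$ have degree at most $D^{r+3}$.

As $w^*$ varies, the polynomials $Q$ have no common zero on $Y$, and finitely many of them, say $Q_j$, already have this property. Apply Proposition~\ref{prop:facts}(c) to the $Q_j$ together with equations of degree at most $D$ for $Y$. This gives $\sum_jG_jQ_j=1$ on $Y$, with $\deg G_j\leqslant D^{(r+3)q}$. By \eqref{eq:local}, $F=\sum_jG_jP_j$ satisfies \eqref{eq:dbo}. The system is real, so we may replace the coefficients of $F$ by their real parts. Finally, $k+1\leqslant q$ and $r\leqslant q$ give $\deg F\leqslant2D^{(r+3)q}\leqslant d^{5q^4}$.
\end{proof}

The three conditions in \eqref{eq:W} correspond to pairs of trajectories that stay apart, merge, or split. We now show that each kind of pair occurs when its condition fails.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
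Cubic polynomials can take arbitrary values and first derivatives at affinely independent points. Indeed, complete the points to a simplex with barycentric coordinates $\lambda_i$, and use $\lambda_i^2$ times an affine function at the $i$-th vertex.

In each case below we prescribe two real paths. One stays at the origin of $Z$. The nonzero points of the other, together with the origin, are affinely independent. At all these points, let $f$ take the values required by the paths, let $h=0$, and let the derivatives of $f$ with respect to $(u,v)$ vanish.

Write $h=(h^{\rm I},h^{\rm II})$ with $2m+m_0$ and $\kappa$ components. Let the derivative of $h^{\rm I}$ map $(\dot x,\dot u,\dot v)$ to $(\dot u,0,0)$ at the origin and to $(0,\dot u,\dot v)$ at the other points. Let the derivative of $h^{\rm II}$ depend only on $\dot x$. If $\kappa\leqslant0$, omit $h^{\rm II}$ and keep the first $p$ components of $h^{\rm I}$. At a time when the points differ, the linearisation of $h^{\rm I}(z_t)-h^{\rm I}(z'_t)$ is then onto as a function of $(\dot u_t,\dot u'_t,\dot v_t)$. These variables affect no other equation to first order.

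\emph{Case 1: $\kappa(k+1)\leqslant2n$.} Take $z_t=(e_1,0,0)$ for all $t$. Let $D_xf$ be diagonal at this point and at the origin, with $2n$ distinct positive entries $\mu_j$ in total. If $\kappa\geqslant1$, set
\[
\begin{bmatrix}D_xh^{\rm II}(z_0)&-D_xh^{\rm II}(0)\end{bmatrix}
=\big(\mu_j^{\,i(k+1)}\big)_{0\leqslant i<\kappa,\ 1\leqslant j\leqslant2n}.
\]
The derivative of the $h^{\rm II}$-differences at times $0,\ldots,k$ with respect to $(x_0,x'_0)$ consists of the first $\kappa(k+1)$ rows of a Vandermonde matrix. It is onto.

\emph{Case 2: $\kappa\geqslant1$ and $\kappa(N+1)\leqslant n$.} Take $z_t=(e_{t+1},0,0)$ for $t\leqslant N$, and $x_{N+1}=0$. Let $D_xf=I$ at all prescribed points and $D_xh^{\rm II}(0)=0$. At the nonzero points, let $D_xh^{\rm II}$ select disjoint sets of $\kappa$ coordinates. We require equal outputs up to time $N$, and $x_{N+1}=x'_{N+1}$. The variation $\dot x_0$ adjusts the $h^{\rm II}$-differences arbitrarily, and $\dot x'_0$ then adjusts the last equation. Any solution is continued with equal inputs after time $N$.

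\emph{Case 3: $m,\kappa\geqslant1$ and $\kappa(k-N+1)\leqslant n$.} Both paths have the same initial state, nominally $0$, and zero inputs before time $N$. Take $z_N=(0,e_1,0)$ and $z_{N+j}=(e_j,0,0)$ for $1\leqslant j\leqslant k-N$. Choose the derivatives as in Case 2. The variation of the common initial state adjusts the $h^{\rm II}$-differences at times $N,\ldots,k$ arbitrarily.

In each case we have a system of degree at most $3$ and a solution of the stated equations at which their Jacobian is onto and $(x_N,u_N)\neq(x'_N,u'_N)$. By the implicit function theorem, every nearby real system has two real paths with equal measurements on $[0,k]$ and different values of $\bs w_2(N)$. The same holds over $\C$. The complex systems having such a pair form a constructible set with nonempty Euclidean interior, which therefore contains a nonempty Zariski open set. No system in that set satisfies a polynomial identity \eqref{eq:dbo}.
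\end{proof}

\begin{remark}\label{rem:limits}
Sufficiency of \eqref{eq:W} remains open for the four pairs $(d,\kappa)=(2,1),(2,2),(3,1),(4,1)$. Part (b) does not extend to $d=2$ as stated: for $n=1$ and $m=m_0=0$, the state is an affine function of two generic quadratic outputs. Note also that genericity refers to all coefficients of $f$ and $h$. Structured subfamilies, such as systems without feedthrough from the inputs to the outputs, are not covered.
\end{remark}

\section{Deadbeat observer design from finite data}\label{sec:data}
Now let $f$ and $h$ be unknown. As in \cite{BP}, both $\bs w_1$ and $\bs w_2$ are recorded offline without noise. Fix $N$, $k$ and a degree $e$. Let $\psi_e$ be the vector of the $M=\binom{q+e}{e}$ monomials of degree at most $e$ in $q$ variables. From one trajectory on the times $0,\ldots,M+k$, form
\begin{align*}
\Psi_e&=\big[\psi_e(\bs w_1(j),\ldots,\bs w_1(j+k))\big]_{j=0}^{M},\\
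H_e&=\big[\bs w_2(j+N)\big]_{j=0}^{M}.
\end{align*}

\begin{assumption}\label{ass:access}
The derivative of $\bs x(n)$ with respect to the inputs $(\bs u,\bs v)$ at times $0,\ldots,n-1$ has rank $n$ for some initial state and input sequence.
\end{assumption}

If $m+m_0\geqslant1$, this holds generically. The minors of the derivative at zero initial state and zero inputs are polynomials in the coefficients, and one of them is nonzero for a controllable linear system.

\begin{theorem}\label{thm:data}
Let \eqref{eq:sys} satisfy Assumption~\ref{ass:access}. For all initial states and inputs of the recorded trajectory outside a proper algebraic subset, a real matrix $R$ satisfies $R\Psi_e=H_e$ if and only if $R\psi_e$ is a polynomial $(N,k)$-DBO. In particular, such a DBO of degree at most $e$ exists if and only if
\begin{equation}\label{eq:test}
\operatorname{rowspan}H_e\subseteq\operatorname{rowspan}\Psi_e.
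\end{equation}
\end{theorem}
\begin{proof}
Let $K$ be the field of real rational functions of $\bs x(0)$ and finitely many input samples. Assumption~\ref{ass:access} implies that $f$ has Zariski dense image. Hence the shift defines an injective endomorphism $\sigma$ of $K$.

Its only fixed elements are the constants. Indeed, let $\sigma g=g$. If $g$ depended on the inputs, with last time $j$, then $\sigma g$ would depend on the inputs at time $j+1$. So $g$ depends on the state alone, and $g(\bs x(n))=g(\bs x(0))$. Differentiating with respect to the inputs and using Assumption~\ref{ass:access} gives $\sigma^n(Dg)=0$. Thus $g$ is constant.

We next recall the proof of the classical Casoratian criterion \cite{cohn}. Let the entries of $g\in K^\rho$ be linearly independent over $\R$. We claim that $g,\sigma g,\ldots,\sigma^{\rho-1}g$ are independent over $K$. Otherwise, let $j<\rho$ be the first index such that $\sigma^jg$ lies in the span $W$ of its predecessors. Then $\sigma W\subseteq W$. Applying $\sigma$ to the reduced echelon basis of $W$ gives another reduced echelon basis of $W$. So this basis is fixed by $\sigma$ and is real. As $\dim W<\rho$, the entries of $g$ satisfy a nontrivial real linear relation, a contradiction.

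Now adjoin one entry of $\bs w_2(N)$ to the $M$ entries of $\psi_e(\bs w_1(0),\ldots,\bs w_1(k))$. Let $g$ be a maximal sublist that is independent over $\R$, of length $\rho\leqslant M+1$. The determinant of $[g,\ldots,\sigma^{\rho-1}g]$ is a nonzero polynomial in the initial state and inputs. Wherever it does not vanish, the $(M+1)\times(M+1)$ data matrix of the whole list has rank $\rho$. Its left kernel then consists exactly of the relations that hold on all trajectories. Repeating this for each entry of $\bs w_2(N)$ proves the theorem.
\end{proof}

\noindent\textbf{Algorithm 1:} \textit{Polynomial DBOs from one trajectory}\\
\underline{Input}: A recorded trajectory and a pair $(N,k)$ satisfying \eqref{eq:W}.
\begin{enumerate}
\item Find the least $e\geqslant1$ for which \eqref{eq:test} holds.
\item Solve $R\Psi_e=H_e$ and return the observer
\[
\sigma^N\widehat{\bs w}_2=R\,\psi_e(\bs w_1,\ldots,\sigma^k\bs w_1).
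\]
\item Compute a matrix $R_0$ whose rows span the left kernel of $\Psi_e$. Return the family $(R+\Theta R_0)\psi_e$, where $\Theta$ is an arbitrary real matrix.
\end{enumerate}

\begin{theorem}
Assume \eqref{eq:W}, \eqref{eq:H} and $m+m_0\geqslant1$, and put $e^*=d^{5q^4}$. For a generic system and almost every recorded trajectory with $\binom{q+e^*}{q}+k+1$ samples, Algorithm 1 stops with $e\leqslant e^*$. It returns a DBO that is exact on every trajectory, together with all polynomial $(N,k)$-DBOs of degree at most $e$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:data} for $e=1,\ldots,e^*$. By Theorem~\ref{thm:main}(a), the test succeeds at $e^*$ at the latest. The solutions of $R\Psi_e=H_e$ are exactly the matrices listed in step 3).
\end{proof}

\section{Example}
The following system illustrates why the estimate is taken in the interior of the window. Let $n=m=1$, $m_0=0$, $p=3$ and $d=5$, so that $\kappa=1$, and take
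\[
\sigma\bs x=\bs u,\quad \bs y_1=\bs x^2-1,\quad \bs y_2=\bs x^3-\bs x,\quad \bs y_3=\bs u^5-2\bs u^3.
\]
Under the same input, the initial states $1$ and $-1$ give the same outputs at all times. Hence $N\geqslant1$ is necessary. The values $0$ and $\sqrt2$ of $\bs u(k)$ give the same outputs up to time $k$, so $k\geqslant N+1$ is necessary too. In particular, the window map is not injective for any $k$.

On the other hand, $\bs y_1\bs y_2=\bs x^5-2\bs x^3+\bs x$, and therefore
\begin{align*}
\bs x(1)&=\bs y_1(1)\bs y_2(1)-\bs y_3(0),\\
\bs u(1)&=\bs y_1(2)\bs y_2(2)-\bs y_3(1).
\end{align*}
This is a quadratic DBO with $(N,k)=(1,2)=(n,2n)$. The system satisfies Assumption~\ref{ass:access}, and $q=9$, $e=2$ give $M=55$. By Theorem~\ref{thm:data}, almost any record of $58$ samples yields all its $(1,2)$-DBOs of degree at most two.

\section{Conclusion}
For generic polynomial systems of degree $d\geqslant5$, we determined exactly how many outputs and which windows permit a global polynomial DBO. For lower degrees, we proved existence with one or two additional outputs. When the system has an input, a rowspan test on a single generic noise-free trajectory produces these observers, so exact data-driven design extends beyond linear systems. Our degree bound is far too large for routine computation, and the least degree of a generic observer is unknown. Other open questions are the cases listed in Remark~\ref{rem:limits} and design from noisy data.

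\end{document}
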